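# Counterfactual Explanations for Integer Optimization Problems with Unbounded Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation (CE) for an integer optimization problem is a change of its parameters after which some optimal solution (weak CE), or every optimal solution (strong CE), has a desired property. Existing algorithms search a bounded set of parameters. We ask how large this set must be before an unsuccessful search proves that no CE exists. We answer this question when coefficients and right-hand sides vary independently, counting the objective as a row. If at most one row is mutable, a weak CE of polynomial encoding size exists whenever any weak CE exists, even if all right-hand sides are mutable. With two mutable rows, existence is undecidable. For strong CEs the boundary comes earlier: the polynomial bound holds for a single mutable constraint, but existence is undecidable once the other right-hand sides are also mutable. There is thus a natural class of instances on which the weak problem is $\Sigma_2^p$-complete and the strong problem is undecidable.

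**Keywords:** counterfactual explanations, integer optimization, complexity, undecidability

## 1 Introduction

A supplier who receives no order from a production planning model may ask what would have to be different for an order to be placed. Suppose the planner tries all changes of up to 5% in yields and capacities and finds none that works. The supplier will then ask about 50%, and eventually whether any admissible change would work. To answer, the planner needs to know when the search can stop.

CEs for discrete optimization were first studied for mutable objectives [10], and weak and strong CEs were introduced for linear optimization in [11]. Engelhardt, Kurtz, Birbil and Ralphs [5] treat integer problems with mutable constraints. They assume a bounded parameter space, prove that the weak and the strong existence problems are both $\Sigma_2^p$-complete, and give algorithms for one mutable constraint. In their experiments, 250 of 960 instances have no CE in the permitted range, and they note that a larger range may be needed. The later heuristic [6] also assumes a bounded space. To our knowledge, it has not been asked how large a range is enough.

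The closest positive result is due to Sugishita and Carvalho [17], who show that bilevel integer linear programs with unbounded variables have solutions of polynomial size. Their leader may influence the follower's objective and right-hand side, but not the constraint matrix. The matrix is also fixed in the partial inverse problems of [8] and in the continuous setting of [2]. On the negative side, integer feasibility with many quadratic constraints is undecidable [9], and this carries over to robust optimization with decision-dependent uncertainty [15]. These results leave open the case of one or two mutable rows, where feasibility involves few products of unknowns but optimality quantifies over infinitely many competing solutions.

Our contributions are the following.

- We prove a polynomial bound on the size of weak CEs with one mutable row and any number of mutable right-hand sides.
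- We prove such a bound for strong CEs with a single mutable constraint.
- We show that both results are sharp. A second mutable row makes both problems undecidable, and further mutable right-hand sides make the strong problem undecidable.

## 2 Definitions

We use the terminology of [5]. The *present problem* is the instance $(\hat c,\hat A,\hat b)$ of

$$\min\{c^\top x:\ Ax\ge b,\ x\in\mathcal X\}.\tag{1}$$

The immutable set $\mathcal X\subseteq\mathbb Z_+^n$, the *favored solution space* $\mathcal D\subseteq\mathbb Z_+^n$ and the *mutable parameter space* $\mathcal H\ni(\hat c,\hat A,\hat b)$ are the integer points of polyhedra given by integer inequalities. None of them has to be bounded. We assume

$$\mathcal H=\mathcal H_{c,A}\times\mathcal H_b,$$

which covers the four types of parameter space listed in [5, Section 2]. A *row* is either $c$ or a row of $A$. It is *mutable* if it is not constant on $\mathcal H$.

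**Definition 1.** A point $(c,A,b)\in\mathcal H$ is a *weak CE* if some optimal solution of (1) lies in $\mathcal D$. It is a *strong CE* if (1) has an optimal solution and all optimal solutions lie in $\mathcal D$.

WCE-FEAS and SCE-FEAS denote the problems of deciding whether such a point exists. Even one mutable coefficient leads to arithmetic questions.

**Example 1.** Consider $\min\{2x_1+x_2: ax_1+x_2\ge N+1,\ x_1\in\mathbb Z_+,\ x_2\in\{0,1\}\}$ with mutable $a\ge2$ and $\mathcal D=\{x:x_2=1\}$. The two choices of $x_2$ cost $2\lceil N/a\rceil+1$ and $2\lceil (N+1)/a\rceil$. Hence $a$ is a CE exactly when it divides $N$. For $\hat a=100$, the nearest CE is $47$ if $N=2021$, and it is $2027$ if $N=2027$.

We call a number, vector or inequality *small* if its encoding size is polynomial in the input size. The polynomial may change between occurrences but never depends on the instance. A *small system* has polynomially many small inequalities and may use auxiliary integer variables. We use four known results.

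**Fact 1** ([16, Theorem 17.1 and its proof]). Let $P\subseteq\mathbb R^d$, with $d$ polynomial, be defined by any finite number of small inequalities. Every integer point of $P$ equals $p+\sum_{j=1}^d z_jq_j$, where $z\in\mathbb Z_+^d$, $p\in P$ is a small integer point, and the $q_j$ are small integer recession directions.

**Fact 2** ([4, Theorem 1]). If a small linear system together with one small quadratic inequality has an integer solution, then it has a small one.

**Fact 3** ([13]). Consider a small system of inequalities that are linear in $w$, with coefficients and right-hand sides affine in one further unknown $t$. If it has an integer solution $(t,w)$, then it has a small one.

**Fact 4** ([14]). Given linear equations and a set $\mathcal T$ of index triples, it is undecidable whether the equations have a solution $z\in\mathbb Z_+^{k+1}$ with $z_0=1$ and $z_iz_j=z_l$ for all $(i,j,l)\in\mathcal T$. This holds for some fixed $k$.

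To *parametrize* a linear system at a solution means to substitute the expression of Fact 1, with new variables $z\in\mathbb Z_+^d$. All resulting points are solutions, and the given solution is among them. An affine function that is nonnegative on the solutions then has nonnegative coefficients in $z$.

We also use test sets [7]. Let $\bar G$ consist of the rows describing $\mathcal X$ and $\mathcal D$ and the immutable rows of (1). For $h\in\mathbb Z^n$, apply Fact 1 to the cone of all $g$ such that each entry of $\bar Gg$ is zero or has the sign of the corresponding entry of $\bar Gh$. This gives a *conformal decomposition* $h=\sum_jz_jg_j$ with at most $n+1$ terms, integers $z_j\ge1$, and integer vectors $g_j$ in that cone. Moreover $\|g_j\|_\infty\le R$ for a small $R$ that is independent of $h$.

Integer vectors of maximum norm at most $R$ are called *steps*. If $y$ and $y+h$ satisfy a system whose left-hand sides are rows of $\pm\bar G$, then so does each $y+g_j$. This gives the following criterion.

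**(T)** An integer solution of such a system is optimal for a linear objective, or for a lexicographically ordered pair of objectives, if and only if no improving step is feasible.

Two devices preserve (T) when the parameters change.

- To *freeze* a solution means to require that each inequality $\gamma^\top y\ge e$ with slack below $R\|\gamma\|_1$ keeps its slack while $y$ and the right-hand sides vary. Infeasible steps then remain infeasible.
- For $a^*\in\mathbb Z^n$, parametrize the cone $\{a: a^\top g\le0\text{ for all steps }g\text{ with }a^{*\top}g\le0\}$ at $a^*$, and call the resulting set $C(a^*)$. It contains $a^*$ and is described by a small system. If $a\in C(a^*)$ and $a^\top g>0$ for a step $g$, then $a^{*\top}g>0$.

## 3 Complexity

**Theorem 1.** *The existence problems have the following complexity. In every $\Sigma_2^p$-complete case, a small CE exists whenever a CE exists.*

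| Rows that may be mutable | Right-hand sides that may be mutable | WCE-FEAS | SCE-FEAS |
|---|---|---|---|
| $c$ | all | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| one row of $A$ | that of this row | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| one row of $A$ | all | $\Sigma_2^p$-complete | undecidable |
| $c$ and one row of $A$, or two rows of $A$ | none | undecidable | undecidable |

The size bounds are Theorems 2 and 4, and undecidability is shown in Theorems 3 and 5. The first line of the table uses the argument of [17] and is included for completeness.

A size bound gives membership in $\Sigma_2^p$, since a guessed CE can be verified by solving polynomially many integer linear programs. Hardness is due to [5, Theorems 2 and 5]. Their reduction also covers the first line if an item is interdicted by setting its upper bound to zero.

### 3.1 Weak Counterfactual Explanations

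We reduce the case of one mutable constraint row to the following lemma, which is proved in the Appendix. A polynomial in $(u,w)$ is *biaffine* if it is affine in $u$ and affine in $w$.

**Lemma 1.** *Let $B(u,w)$ and $W(u,w)$ be biaffine with integer coefficients. Suppose that every monomial of $W$ containing some $w_j$ has a nonpositive coefficient. If $0\le B\le W$ has a solution in nonnegative integers, then it has one of size polynomial in the size of $B$ and $W$.*

**Theorem 2.** *If at most one row is mutable and a weak CE exists, then a small weak CE exists.*

*Proof.* Stars mark the given CE and a favored optimal solution $x^*$. Write $x\in\mathcal X$ and the constraints with immutable rows as $Gx\ge e(b)$.

**No constraint row is mutable.** For each step $g$, the starred point satisfies $c^\top g\ge0$ or one of the inequalities $G_i(x+g)\le e_i(b)-1$. Select one satisfied inequality per step, and add $(c,\hat A,b)\in\mathcal H$, $x\in\mathcal D$ and $Gx\ge e(b)$. This system is linear in $(c,b,x)$. It has a small solution by Fact 1, and that solution is a weak CE by (T).

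**One constraint row is mutable.** Let this constraint be $a^\top x\ge\beta$, where $a\in\mathcal H_a$ and $\beta$ is an entry of $b$. Put

$$Y(b,x)=\{y\in\mathbb Z^n: Gy\ge e(b),\ c^\top y\le c^\top x-1\}.$$

Suppose first that $Y(b^*,x^*)=\emptyset$. Require $a\in\mathcal H_a$, $b\in\mathcal H_b$, $x\in\mathcal D$ and $Gx\ge e(b)$, and freeze $x^*$ in the last system. By (T), $x$ minimizes $c$ over that system. Only $a^\top x\ge\beta$ remains to be imposed, so Fact 2 applies.

Otherwise, $a^{*\top}y\le\beta^*-1$ on $Y(b^*,x^*)$, and we choose a maximizer $y^*$ of $a^{*\top}y$ on this set. Take a conformal decomposition $x^*-y^*=\sum_{j\ge0}z_j^*g_j$. For every $j$ we have $c^\top g_j\ge0$ and $G(y^*+g_j)\ge e(b^*)$.

Since $a^{*\top}(x^*-y^*)>0$, we may assume $a^{*\top}g_0>0$. Then $y^*+g_0\notin Y(b^*,x^*)$, so $c^\top g_0\ge c^\top(x^*-y^*)\ge1$. This forces $z_0^*=1$ and $c^\top g_j=0$ for $j\ge1$. Hence $y^*+g_j\in Y(b^*,x^*)$ and $a^{*\top}g_j\le0$ for $j\ge1$.

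Now consider two small linear systems in disjoint sets of variables. The first is $a\in\mathcal H_a\cap C(a^*)$. The second is

$$b\in\mathcal H_b,\quad x\in\mathcal D,\quad Gx\ge e(b),\quad y\in Y(b,x),\quad x=y+g_0+\sum_{j\ge1}z_jg_j,\quad z\ge0,$$

with $y^*$ frozen in $Y(b,x)$. For any solutions of these systems, $y$ maximizes $a$ over $Y(b,x)$ by (T). Therefore $(a,b)$ is a weak CE whenever $a^\top y\le\beta-1$ and $a^\top x\ge\beta$. These two conditions say that $0\le B\le W$, where

$$B=\beta-1-a^\top y,\qquad W=a^\top g_0-1+\sum_{j\ge1}z_j\,a^\top g_j.$$

Parametrize the two systems at the starred solutions, with new variables $u$ and $w$ respectively. Then $B$ and $W$ are biaffine. For $j\ge1$, the function $z_j$ has nonnegative coefficients in $w$, and $a^\top g_j$ has nonpositive coefficients in $u$. Lemma 1 gives a small solution. ∎

**Remark 1.** Theorem 2 fails if coefficients and right-hand sides may be coupled. For parameters $u,w\ge1$, minimize $x_3\in\{0,1\}$ subject to $x_1=u$, $x_2=w$ and $ux_1-2\cdot4^kwx_2+x_3\ge2$, and favor $x_3=1$. The CEs are the solutions of the Pell equation $u^2-2\cdot4^kw^2=1$, a standard source of large solutions [12]. They satisfy $u+2^kw\sqrt2=(3+2\sqrt2)^j$. The coefficient of $\sqrt2$ on the right contains exactly one more factor 2 than $j$ does, so $u\ge3^{2^{k-1}}$.

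For two mutable rows we need a restricted form of Fact 4. It uses the classical device of storing unknowns as digits. Related encodings with two parameters appear in [1, 18].

**Lemma 2.** *Solvability in nonnegative integers is undecidable for systems with distinguished unknowns $p,h\ge1$ that consist of linear inequalities, products $V=pU$ with $U\le h$, and divisibilities $(2h+1)\mid Y$. Here $U,V,Y$ denote unknowns.*

*Proof.* Take an instance of Fact 4 and write $P=p^2$ and $N=2h+1$. Keep the linear equations, add unknowns $y_{ij}$, and require $y_{ij}=z_l$ for $(i,j,l)\in\mathcal T$. For all $i,j$, require $z_i\le p-1$, $y_{ij}\le P-1$, and

$$N=P^{k+1}+\sum_{i=0}^kz_iP^i,\qquad Y_j=z_jP^{k+1}+\sum_{i=0}^ky_{ij}P^i,\qquad N\mid Y_j.$$

Horner's rule expresses $P$ and these sums through additions and products $V=pU$.

We have $|Y_j-z_jN|<P^{k+1}\le N$. Thus $N\mid Y_j$ holds exactly when $Y_j=z_jN$. By uniqueness of base-$P$ digits, this means $y_{ij}=z_iz_j$ for all $i$. So every solution of the new system solves the original one.

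Conversely, given a solution $z$, choose $p$ even and large. Then $N$ is odd because $z_0=1$. Every multiplicand satisfies $pU\le N\max_jz_j$, and therefore $U\le h$. ∎

**Theorem 3.** *WCE-FEAS and SCE-FEAS are undecidable for immutable right-hand sides if (i) the objective and one constraint row are mutable, or (ii) two constraint rows are mutable. This holds even if $\mathcal D$ only fixes one binary variable.*

*Proof.* Take a system from Lemma 2 and put $N=2h+1$. Add an unknown $\rho\ge1$, and an unknown $Y'$ for each divisibility. Form a list of pairs $(U_i,V_i)$ consisting of

- $(U_0,V_0)=(0,0)$ and the two pairs $\pm(h,\rho)$;
- the two pairs $\pm(U,V)$ for each product;
- the two pairs $(h+Y,\rho+Y')$ and $(h-Y,\rho-Y')$ for each divisibility.

Let $\mathcal D$ require $\lambda_0=1$ in the problem

$$\begin{aligned}\min\quad&pr+2\rho s-\sum_iV_i\lambda_i\\ \text{s.t.}\quad&r+Ns-\sum_i(h+U_i)\lambda_i\ge0,\\ &\sum_i\lambda_i=1,\quad r,\lambda_i\in\mathbb Z_+,\quad s\in\mathbb Z.\end{aligned}\tag{2}$$

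The last line describes $\mathcal X$, with $s$ written as a difference of two nonnegative variables.

The space $\mathcal H$ imposes only the linear conditions on the unknowns. To describe it without auxiliary variables, store each unknown as the constraint coefficient of a dummy variable fixed to zero. If $\mathcal H$ is empty, which is decidable, the system has no solution. Otherwise any point of $\mathcal H$ serves as the present problem.

Define $\varphi(t)=\inf\{pr+2\rho s: r+Ns\ge t,\ r\in\mathbb Z_+,\ s\in\mathbb Z\}$. If $2\rho>pN$, then (2) is unbounded and the parameters are not a CE. Otherwise,

$$\varphi(t+N)=\varphi(t)+2\rho,\qquad\varphi(t)=\min\{pt,2\rho\}\quad(0\le t\le N),$$

and the parameters are a weak CE exactly when

$$\varphi(h+U_i)-\varphi(h)\ge V_i\quad\text{for all }i.\tag{3}$$

Assume (3). The function $\varphi$ is concave on $[0,2h]$. Hence, for pairs $\pm(U,V)$ with $0\le U\le h$, both inequalities in (3) are tight. For $\pm(h,\rho)$ this gives $\varphi(h)=\rho$, so $\rho=ph$. Consequently

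$$\varphi(t)=p\,(t-\lfloor t/N\rfloor)\quad\text{for all }t\in\mathbb Z.$$

Tightness now gives $V=pU$ for every product. Adding the two inequalities of a divisibility gives

$$4ph\le\varphi(2h+Y)+\varphi(2h-Y)=p\,\bigl(4h-\lceil Y/N\rceil-\lceil-Y/N\rceil\bigr),$$

which forces $N\mid Y$. Conversely, a solution of the system satisfies (3) with $\rho=ph$ and $Y'=p(Y-Y/N)$. This proves (i) for weak CEs. If the cost of $\lambda_0$ is lowered by one, (3) characterizes the strong CEs.

For (ii), minimize $\lambda_0$ subject to the constraints of (2) and

$$pr+2\rho s-\sum_iV_i\lambda_i+(1-\lambda_0)\le\rho\sum_i\lambda_i.$$

Weak and strong CEs now coincide. They are the parameters for which $\lambda_0=1$ is feasible and $\lambda_0=0$ is not, that is, $\varphi(h)\le\rho\le\varphi(h+U_i)-V_i$ for all $i\ge1$. This condition implies that $\varphi$ is finite and that (3) holds. The converse follows because (3) implies $\varphi(h)=\rho$. ∎

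### 3.2 Strong Counterfactual Explanations

A strong CE must exclude one family of competing solutions for each inequality of $\mathcal D$. With a single mutable constraint, all these families can be controlled through the objective value $v$, the quantity enumerated by the algorithms of [5]. For $Y\subseteq\mathbb Z^n\times\mathbb Z$, write $Y(v)=\{y:(y,v)\in Y\}$.

**Lemma 3.** *Let $Y$ be the set of integer solutions of a small linear system. If a linear function attains its maximum on $Y(v)$, then it does so at a point with $(y,v)=p+tq$ and $t\in\mathbb Z_+$. Here $p\in Y$ and the integer recession direction $q$ are small, independently of $v$ and of the function. Either $q=0$ or the last coordinate of $q$ is nonzero.*

*Proof.* Write a maximizer as $(y,v)=p+\sum_jz_jq_j$ by Fact 1. Let $\nu_j$ be the last coordinate of $q_j$, and let $\nu=\max_j|\nu_j|$.

If $\nu_j=0$ and $z_j\ge1$, both moves $\pm q_j$ stay in the slice. They therefore preserve the objective value, and we can set $z_j=0$. Similarly, if $z_i,z_j>\nu$ with $i\ne j$, both moves $\pm(\nu_jq_i-\nu_iq_j)$ preserve the value. Repeat the one that decreases $z_i$ until $z_i\le\nu$ or $z_j\le\nu$. Eventually at most one multiplier exceeds $\nu$. Absorb the other terms into $p$. ∎

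**Theorem 4.** *Suppose that $A$ is immutable, or that the only mutable parameters are those of one constraint $a^\top x\ge\beta$. If a strong CE exists, then a small strong CE exists.*

*Proof.* Write $\mathcal D=\{x\in\mathbb Z^n:Fx\ge f\}$.

**No constraint row is mutable.** For the given CE and each row $F_k$, let $x^k$ be an optimal solution that minimizes $F_kx$ among all optimal solutions. For every step $g$, one of the following holds: $x^k+g$ violates some constraint; $c^\top g\ge1$; or $c^\top g=0$ and $F_kg\ge0$. Select one satisfied linear condition for each pair $(k,g)$. Add membership in $\mathcal H$, feasibility of each $x^k$, and $F_kx^k\ge f_k$. Fact 1 gives a small solution. By (T), each $x^k$ still minimizes $(c^\top x,F_kx)$ lexicographically, so this solution is a strong CE.

**A single constraint is mutable.** Absorb the other constraints into $\mathcal X$ and define

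$$\begin{aligned}Y_0&=\{(y,v):y\in\mathcal X\cap\mathcal D,\ c^\top y\le v\},\\ Y_1&=\{(y,v):y\in\mathcal X,\ c^\top y\le v-1\},\\ Y_{k+1}&=\{(y,v):y\in\mathcal X,\ F_ky\le f_k-1,\ c^\top y\le v\}\quad(k\ge1).\end{aligned}$$

All slices grow with $v$. A pair $(a,\beta)$ is a strong CE exactly when, for some $v$, the inequality $a^\top y\ge\beta$ holds somewhere on $Y_0(v)$ and nowhere on $Y_k(v)$ for $k\ge1$. Fix such a triple $(a^*,\beta^*,v^*)$, and let $I=\{k:Y_k(v^*)\ne\emptyset\}$.

For $k\in I$, choose a maximizer $y_k^*$ of $a^*$ on $Y_k(v^*)$ with $(y_k^*,v^*)=p_k+t_kq_k$ as in Lemma 3. The maximum can fail to exist only for $k=0$. In that *unbounded case*, apply Lemma 3 to the zero function instead. Choose also a small integer recession direction $r$ of $Y_0(v^*)$ with $a^{*\top}r\ge1$. This is possible because the recession cone of a nonempty slice does not depend on $v$.

We next express all these points by one parameter. Let $R_0$ be a small bound on the coordinates of the $p_k$ and of all base points that Fact 1 provides for any $Y_k$. Let $\nu$ be the product of the absolute values of the nonzero last coordinates of the $q_k$.

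- If $|v^*|\le R_0+\nu$, all $y_k^*$ are small. Put $t^*=0$, $v(t)=v^*$ and $y_k(t)=y_k^*$.
- Otherwise, the last coordinate of every $q_k$ has the sign $\sigma$ of $v^*$. Let $\bar q_k$ be the positive integer multiple of $q_k$ with last coordinate $\sigma\nu$. Write $v^*=\sigma(v_0+t^*\nu)$ with $R_0<v_0\le R_0+\nu$, and put $(y_k(t),v(t))=(y_k^*,v^*)+(t-t^*)\bar q_k$. At $t=0$, this point is $p_k$ plus a small nonnegative multiple of $q_k$.

In both cases $y_k(t)$ is affine with small coefficients, and $y_k(t)\in Y_k(v(t))$ for all integers $t\ge0$. Consider the system

$$(a,\beta)\in\mathcal H,\quad a\in C(a^*),\quad t\ge0,\quad a^\top y_0(t)\ge\beta,\quad a^\top y_k(t)\le\beta-1\ \ (k\in I\setminus\{0\}).$$

In the unbounded case, replace $a^\top y_0(t)\ge\beta$ by $a^\top r\ge1$. The system has the solution $(a^*,\beta^*,t^*)$, so it has a small solution by Fact 3. If that solution has $t>t^*$, then $t^*$ is small, and we fix $t=t^*$ and use Fact 1. Hence there is a small solution with $t\le t^*$. We verify that it is a strong CE at level $v(t)$.

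Some point of $Y_0(v(t))$ satisfies $a^\top y\ge\beta$. In the unbounded case, it is obtained by adding a multiple of $r$ to $y_0(t)$.

Let $k\in I\setminus\{0\}$ and $y\in Y_k(v(t))$. Since $t\le t^*$, the point $y+y_k^*-y_k(t)$ lies in $Y_k(v^*)$. By (T), $y_k^*$ maximizes $a$ on that slice. Thus $a^\top y\le a^\top y_k(t)\le\beta-1$.

Finally, let $k\notin I$. If $v(t)\le v^*$, then $Y_k(v(t))$ is empty. Otherwise $v^*<v(t)<-R_0$. By Fact 1, a point of $Y_k(v(t))$ would give a recession direction of $Y_k$ with negative last coordinate. All slices of $Y_k$ would then be nonempty, contradicting $k\notin I$. ∎

When other right-hand sides are also mutable, the competing families no longer depend on a single number, and they can enforce arbitrary products.

**Theorem 5.** *SCE-FEAS is undecidable for $\mathcal H=\{\hat c\}\times\mathcal H_A\times\mathcal H_b$ with only one mutable row. This holds even if every point of $\mathcal H$ is a weak CE.*

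*Proof.* Take an instance of Fact 4. We may assume $(i,0,i)\in\mathcal T$ for all $i\ge0$. Let $K=|\mathcal T|$.

The mutable row depends on $\alpha\in\mathbb Z_+^{k+1}$, subject only to $\alpha_0=1$. The right-hand sides depend on a nonnegative solution $z$ of the linear equations with $z_0=1$, and on an integer $M>\max_iz_i$.

For each $\pi=(i,j,l)\in\mathcal T$, create a group of two items. One has weight $\alpha_i$ and stock $z_j$. The other has weight $1$ and stock $M-z_l$. Writing $\omega_e$ and $\sigma_e$ for the weight and stock of item $e$, consider

$$\min\Bigl\{0:\ \sum_e\omega_e\bigl(Kx_e-(K-1)x'_e\bigr)\ge1,\quad x_e\le\sigma_e\le x'_e,\quad x_e,x'_e\in\mathbb Z_+\Bigr\}.$$

The vector $\alpha$ is an integer affine function of the row, and $(z,M)$ is an integer affine function of the right-hand sides. So $\mathcal H$ has the required form. The present problem is chosen as in Theorem 3. Let $\mathcal D$ require $\sum_{e\in\pi}x_e\ge1$ for every group $\pi$.

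Put $B_\pi=\alpha_iz_j+M-z_l\ge1$ and $S=\sum_\pi B_\pi$. The point $x=x'=\sigma$ gives the left-hand side $S\ge1$ and lies in $\mathcal D$. Thus every point of $\mathcal H$ is a weak CE.

If group $\pi$ is unused, the largest possible left-hand side is $S-KB_\pi$. The parameters are therefore a strong CE exactly when $B_\pi\ge S/K$ for every $\pi$. Since $S/K$ is the average, this means that all $B_\pi$ equal $B_{(0,0,0)}=M$. Equivalently, $\alpha_iz_j=z_l$ for all $(i,j,l)\in\mathcal T$. The triples $(i,0,i)$ give $\alpha=z$. A strong CE thus exists if and only if the instance of Fact 4 is solvable. ∎

## 4 Consequences for Algorithms

An *optimal* CE is one that is nearest to the present parameters, here in any fixed $\ell_p$-norm.

**Corollary 1.** *There is a polynomial $\psi$ with the following property. In each $\Sigma_2^p$-complete case of Theorem 1, all optimal CEs of an instance of size $s$ lie in the box of radius $2^{\psi(s)}$ around the present parameters. In the undecidable cases, no radius computable from the instance has this property.*

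*Proof.* An optimal CE is no farther away than a small one, which gives the first claim. A computable radius would allow us to decide existence by checking finitely many points, which gives the second. ∎

**Remark 2.** Since $k$ is fixed in Fact 4, Theorems 3 and 5 hold for a fixed number of variables and constraints. Each modified problem is then solvable in polynomial time.

**Remark 3.** Undecidability requires unbounded decision variables. If $\mathcal X$ is finite, all its points are small. Given a CE, record for each $y\in\mathcal X$ which constraints it satisfies and how its cost compares with that of a fixed optimal solution. These conditions are linear in $(c,A,b)$, so Fact 1 gives a small CE for every pattern of mutable parameters.

## 5 Conclusion

We determined when the search for a counterfactual explanation can be confined to a range known in advance. The outcome is a dichotomy: either polynomially many bits suffice, or no computable bound exists. Weak and strong CEs have the same complexity over bounded parameter spaces, but they fall on different sides of this dichotomy when one row and the right-hand sides are mutable.

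Our reductions use linear relations between parameters. We do not know whether Theorem 3(i) remains true if objective and constraint coefficients must vary independently, or whether Theorems 3 and 5 hold when every parameter ranges over its own interval. It would also be useful to find radii small enough for computation in structured problems.

## References

1. T. Bogart, J. Goodrick, D. Nguyen, K. Woods. Parametric Presburger arithmetic: complexity of counting and quantifier elimination. arXiv:1802.00974.
2. C. Buchheim, L. T. Duer. On the feasibility of generalized inverse linear programs. arXiv:2511.04549.
3. R. Défossez, C. Haase, A. Mansutti, G. A. Pérez. Integer programming with GCD constraints. SODA 2024.
4. A. Del Pia, S. S. Dey, M. Molinaro. Mixed-integer quadratic programming is in NP. *Math. Program.* 162, 2017.
5. F. Engelhardt, J. Kurtz, Ş. İ. Birbil, T. Ralphs. Counterfactual explanations for integer optimization problems. arXiv:2510.17624.
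6. M. Goerigk, J. Kurtz, S. Merten. Decision-tree surrogates for weak counterfactual explanations in integer optimization. arXiv:2610.05887.
7. J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Program.* 9, 1975.
8. C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, L. Wulf. On the complexity of partial inverse problems. arXiv:2612.35701.
9. R. G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Oper. Res.* 21, 1973.
10. A. Korikov, J. C. Beck. Objective-based counterfactual explanations for linear discrete optimization. CPAIOR 2023.
11. J. Kurtz, Ş. İ. Birbil, D. den Hertog. Counterfactual explanations for linear optimization. arXiv:2405.15431.
12. J. C. Lagarias. Succinct certificates for solutions to binary quadratic Diophantine equations. arXiv:math/0611209.
13. A. Mansutti, M. R. Starchak. One-parametric Presburger arithmetic has quantifier elimination. MFCS 2025; arXiv:2506.23730.
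14. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
15. M. Poss, J. Kurtz, M. Goerigk, D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.
16. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
17. N. Sugishita, M. Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369.
18. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773.

## Appendix: Small Solutions of Biaffine Systems

We pad both blocks of variables to a common dimension $d$ and write

$$B(u,w)=m_0(u)+\sum_{j=1}^dm_j(u)w_j.$$

We first treat one equation. Related size bounds for gcd constraints are proved in [3].

**Lemma 4.** *If $B=0$ has a solution in nonnegative integers, then it has a small one.*

*Proof.* Choose a solution $(u^*,w^*)$ of minimum coordinate sum. We may assume that it is nonzero and, by symmetry, that $w_1^*$ is its largest coordinate. Minimality gives $\mu:=m_1(u^*)\ne0$.

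**Case 1: the numbers $m_1(u^*),\dots,m_d(u^*)$ do not take both signs.** Then $|\mu|w_1^*\le|m_0(u^*)|$. Since $\|u^*\|_\infty\le w_1^*$, the number $\mu$ is small. Let $B_0$ be $B$ with $w_1=0$. Require $m_1(u)=\mu$ and $\mu B_0\le0$, and require all variables other than $w_1$ to be nonnegative and to keep their residues modulo $\mu$. Fact 2 gives a small solution, and $w_1=-B_0/\mu\in\mathbb Z_+$ completes it.

**Case 2: they take both signs.** Parametrize $u$ so that, for all $u\ge0$, one fixed $m_j$ is positive and another is negative. For each such $u$, the equation $\sum_jm_j(u)h_j=0$ has a strictly positive integer solution. Hence any integer solution $w$ of $B(u,w)=0$ can be made nonnegative. By Fact 1, it suffices to find a small $u\ge0$ with

$$\gcd(m_1(u),\dots,m_d(u))\mid B(u,w^*).\tag{4}$$

If the matrix of coefficients of the products $u_iw_j$ has rank at most one, the quadratic part of $B$ is a product of two integer linear forms. Calling one of them $t$, we obtain the lemma directly from Fact 3.

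Otherwise, renumber the variables so that the linear part of $v(u)=(m_1(u),m_2(u))$ in $(u_1,u_2)$ is a matrix $V$ with $\eta=|\det V|>0$. Choose a primitive vector $s\in\mathbb Z^2$, extended by zeros, with $B(u^*+s,w^*)=0$. Multiplication by the adjugate of $V$ shows that $\gcd(Vs)$ divides $\eta$.

For a prime $\pi\mid\eta$, let $\pi^e$ be the largest power of $\pi$ that divides $\eta$. The vectors $v(u^*)$ and $v(u^*+s)$ cannot both vanish modulo $\pi^{e+1}$. By the Chinese remainder theorem, some $u^\circ\in u^*+\mathbb Zs$ satisfies $v(u^\circ)\not\equiv0\pmod{\pi^{e+1}}$ for all these primes. Every $u\equiv u^\circ\pmod{\eta^2}$ has the same property and satisfies $\eta^2\mid B(u,w^*)$.

Take a small $u\in\mathbb Z^d$ in this residue class with $m_1(u)\ne0$, and an integer vector $s'$ with $Vs'=(0,\eta)$. By adding $k\eta^2s'$ for a suitable $0\le k<|m_1(u)|$, we make $m_2(u)\equiv1$ modulo every prime that divides $m_1(u)$ but not $\eta$. Now $\gcd v(u)\mid\eta$.

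It remains to make $u$ nonnegative. Since $v(u)\ne0$ and the linear part of $v$ has rank two, some $h\in\{1,2\}^d$ satisfies

$$\eta':=\bigl|\det\bigl(v(u),\,v(u+h)-v(u)\bigr)\bigr|>0.$$

Put $u'=u+\|u\|_\infty\eta^2\eta'h\ge0$. The determinant shows that $\gcd v(u')\mid\eta'$, and we have $v(u')\equiv v(u)\pmod{\eta'}$. Hence $\gcd v(u')\mid\gcd v(u)\mid\eta$, so $u'$ satisfies (4). ∎

*Proof of Lemma 1.* Fix a solution $(u^*,w^*)$ and write $W=L(u)-\sum_jk_j(u)w_j$, where $k_j(u)\ge0$ for $u\ge0$. Parametrize $u$ so that each $m_j$ and $k_j$ with $j\ge1$ has, for all $u\ge0$, the sign it has at $u^*$. Each of these functions is then either identically zero, or has a nonzero constant term and no coefficient of the opposite sign.

Let $J=\{j:k_j\equiv0\}$. Set $w_j^*=0$ whenever $j\in J$ and $m_j\equiv0$. It suffices to find a solution of one of the following two kinds.

- **(I)** All $w_j$ with $j\notin J$ are small. After fixing them, $W$ depends only on $u$. Parametrize the system $u\ge0$, $0\le\sigma\le W(u)$, and apply Lemma 4 to $B-\sigma=0$.
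- **(II)** All but one of the $u_i$ are small. Fix them and apply Fact 3.

**Step 1: the nonzero $m_j$ with $j\in J$ may be assumed to have a common sign.** If no variable has a positive coefficient in $L$, then $\sum_{j\notin J}w_j^*\le L(0)$ and (I) holds. Assume otherwise, and suppose that both signs occur.

If $m_j>0>m_l$ with $j,l\in J$ are not proportional, then

$$m_j(u)\bigl(m_l(h)-m_l(0)\bigr)-m_l(u)\bigl(m_j(h)-m_j(0)\bigr)$$

is a nonzero polynomial in $(u,h)$. It is therefore nonzero at some integer point with $u,h\ge0$ and $L(h)>L(0)$. Along $u+th$, the gcd of $m_j$ and $m_l$ divides this value, while $L$ tends to infinity. The expression $m_jw_j+m_lw_l$ with $w_j,w_l\ge0$ attains every multiple of the gcd. For large $t$, we thus obtain a solution in which all other $w$-variables vanish, and (I) holds.

If there is no such pair, then $m_j=\kappa_jm$ for all $j\in J$, where $m$ is an integer affine function and $\kappa$ is an integer vector with entries of both signs. Choose $\kappa_0=\pm\gcd(\kappa)$ so that $\kappa^\top w_J^*$ is a nonnegative multiple of $\kappa_0$. Choose a small $h\in\mathbb Z_+^J$ with $\kappa^\top h=\kappa_0$. Restricting $w_J$ to nonnegative multiples of $h$ preserves solvability and leaves a single variable in $J$.

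**Step 2: a monotone combination.** Let $\Delta\ge1$ bound the absolute values of the current coefficients of $B$, $W$ and $W-B$. For $w=w^*$, write

$$B=f_0+\sum_if_iu_i,\qquad W=\ell_0+\sum_i\ell_iu_i,\qquad\zeta=\sum_{j\notin J}w_j^*.$$

Then $\ell_i\le\Delta$ and $\ell_0\le\Delta-\zeta$. If no $\ell_i$ with $i\ge1$ is positive, then $\zeta\le\Delta$ and (I) holds. Assume that one is positive.

Suppose that some nonnegative combination of the vectors $(f_i,f_i'):=(f_i,\ell_i-f_i)$, $i\ge1$, is strictly positive. By Carathéodory's theorem, this is equivalent to one of them being strictly positive, or to two of them satisfying

$$f_i>0\ge f_i',\qquad f_k'>0\ge f_k,\qquad f_if_k'>f_kf_i'.$$

As conditions on $w\ge0$, these are linear except for one quadratic inequality. By Fact 2, they hold for a small $w$. For that $w$, both $B$ and $W-B$ can be made positive by increasing $u$, and Fact 1 gives a small such $u$.

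Otherwise, separation gives $\theta\in[0,1]$ with $(1-\theta)f_i+\theta(\ell_i-f_i)\le0$ for all $i\ge1$. Replacing $B$ by $W-B$ preserves the system, negates all $m_j$ with $j\in J$, and exchanges $\theta$ with $1-\theta$. Since some $\ell_i$ is positive, $\theta\ne1/2$, so we may assume $\theta<1/2$.

Thus $f_i+\tau\ell_i\le0$ for all $i\ge1$ and some $\tau\ge0$. Increase $\tau$ until equality holds at an index with $\ell_i>0$, say $i=1$. Put $\mu=-f_1=\tau\ell_1$. The function $B+\tau W$ is independent of $u_1$ and nonincreasing in the other $u_i$. It is nonnegative at $u^*$, so

$$f_0+\tau\ell_0\ge0.\tag{5}$$

Let $\Gamma=16d\Delta^2$.

**Step 3: $\tau\le\Gamma$.** If $\tau=0$, take $u_1$ large and all other $u_i$ zero. By (5), this gives (II).

Otherwise, $\mu$ is a small positive integer. An *exchange* at an index $k\ne1$ with $u_k\ge\mu$ subtracts $\mu$ from $u_k$ and $f_k$ from $u_1$. It preserves $B$ and changes $W$ by $-\ell_1(f_k+\tau\ell_k)\ge0$. Starting from $u^*$, perform exchanges as long as one is available that keeps $u_1\ge0$.

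At the end, $u_k<\mu$ for every $k\ne1$ with $\ell_k\ge0$, because such an index has $f_k\le0$. If some $u_k\ge\mu$ with $k\ne1$ remains, one more exchange gives a point with $u_1<0$ and

$$0\le W\le\Delta+d\Delta\mu-\sum_{i:\,\ell_i<0}u_i.$$

In either case, all $u_i$ with $i\ne1$ are small, and (II) holds.

**Step 4: $\tau>\Gamma$.** We may assume $\zeta>\Gamma$, since otherwise (I) holds. By (5),

$$\frac{\tau\zeta}{2}\le\tau(\zeta-\Delta)\le f_0\le\Delta(1+\zeta)+\Delta\sum_{j\in J}w_j^*\le\frac{\tau\zeta}{4}+\Delta\sum_{j\in J}w_j^*.$$

Hence some $j\in J$ has $w_j^*\ge\tau\zeta/(4d\Delta)\ge4\Delta\max\{\tau,\zeta\}$. In particular, $m_j\not\equiv0$.

By Step 1, the coefficients in $B$ of the products $u_1w_i$ with $i\in J$ do not take both signs. If $m_j$ depended on $u_1$, we would have $|f_1|\ge w_j^*-\Delta(1+\zeta)\ge2\Delta\tau$. This contradicts $|f_1|=\tau\ell_1\le\Delta\tau$. So on the $u_1$-axis, $m_j$ equals a constant $\gamma$ with $1\le|\gamma|\le\Delta$.

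Set $u_i=0$ for $i\ne1$, and let $u_1\ge0$ be the least integer with $W\ge\Delta$ and $B\le0$. Since $\ell_0<0$, we have $u_1\ge1$, and one of the two conditions fails at $u_1-1$. If $B>0$ there, then now $B>-\mu\ge-\Delta\tau$. If $W<\Delta$ there, then now $W<2\Delta$, and (5) gives $B\ge-\tau W\ge-2\Delta\tau$.

In both cases $|B|\le2\Delta\tau\le w_j^*$. Changing $w_j$ by at most $|B|$ moves $B$ into $[0,|\gamma|)\subseteq[0,W]$, keeps $w_j\ge0$, and leaves $W$ unchanged. This gives (II). ∎
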